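\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2.4cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Ic{\mathcal{I}}
\def\Jc{\mathcal{J}}
\def\Lc{\mathcal{L}}
\def\Tc{\mathcal{T}}
\def\Vc{\mathcal{V}}
\def\Xc{\mathcal{X}}
\def\one{\mathbf{1}}
\def\dd{\mathrm{d}}

\title{Singular equilibrium prices for a reliable electricity network\\ with controlled renewable volatility}
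\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0cm}
\setlength{\parskip}{0.2cm}
\maketitle

\begin{abstract}
A basic principle of electricity market design is that uncapped spot prices lead competitive producers to the investments of a central planner. We test it in the network model of Hern\'andez-Santib\'a\~nez, Jofr\'e and Vera. There, a deterministic demand must be met almost surely, and renewable capacities follow diffusions with independent noises, whose volatility can be reduced at a cost. We assume price-taking agents, convex Lipschitz costs, marginal line losses below 100\%, positive initial renewable capacities and reserve margin, and a budget that lets capacity outpace demand. We prove that an equilibrium exists when nodal prices are random measures in time. The price is a bounded spot price plus a unique scarcity measure, carried by a set of times of Lebesgue measure zero. With positive probability, this measure charges any given open interval in which thermal plants alone cannot serve the demand. Hence an equilibrium in spot prices exists if and only if renewable capacity is never needed for reliability. If load can instead be shed at a price cap, the expected duration of shortages vanishes as the cap grows, but the probability of a shortage in each such interval stays bounded away from zero. For a single node with growing demand, the scarcity measure has no atom before the horizon, and it is the term that reflects the marginal value of capacity at a deterministic ceiling.
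\end{abstract}

\section{Introduction}\label{sec:intro}

Liberalized electricity markets leave investment to the producers and rely on prices to keep the system adequate. The justification is the theory of spot pricing: if nodal prices are free to rise during scarcity, the rents collected in those hours finance the capacity that a planner would build. A lack of revenue, the so-called \textit{missing money}, is then blamed on price caps and other imperfections. We show that this reasoning fails in a convex model of renewable investment with a hard reliability requirement. Scarcity occurs and has to be paid for, but its total duration is zero, so no price per unit of energy can pay for it.

The model is due to Hern\'andez-Santib\'a\~nez, Jofr\'e, and Vera \cite{HJV}. An independent system operator (ISO) dispatches a network with quadratic losses, installs renewable capacity, and pays to reduce its volatility. The noises at different nodes are independent, and a deterministic demand must be met at all times with probability one. These authors characterize the minimal cost through a constrained Hamilton--Jacobi--Bellman equation, and leave open what happens when the producers choose the investments. We settle this question for risk-neutral, price-taking producers. Strategic behavior is not considered.

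Our hypotheses are collected in Assumption \ref{ass:main}. They are convex Lipschitz costs, marginal line losses below 100\%, positive volatilities, positive initial renewable capacities and reserve margin, and the budget condition of \cite{HJV}. Call \textit{deficit period} the set of times at which the thermal plants alone cannot serve the demand. Theorem \ref{th:main} states that, on any network, the optimal plans of the ISO are competitive equilibria for a price made of a bounded spot price and a unique singular measure. The singular measure is nonzero with positive probability on every open interval that meets the deficit period. Thus spot prices support an equilibrium exactly when this period is empty. Theorem \ref{th:cap} gives the counterpart for markets that shed load at a finite price $\rho$. Shortages last $O(1/\rho)$ on average, but their probability in each such interval has a positive lower bound that does not depend on $\rho$. For one node with growing demand, Theorem \ref{th:one} identifies the singular measure with the continuous regulator of a Skorokhod reflection problem.

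Spot pricing goes back to Boiteux \cite{Boiteux} and to Schweppe, Caramanis, Tabors, and Bohn \cite{Schweppe}. Joskow and Tirole \cite{JT} examine when it delivers efficient reliability. In continuous time, Cho and Meyn \cite{CM} and Wang et al.\ \cite{Wang} study markets with ramping constraints and a finite cost of blackouts, while Kardaras, Pavlis, and Zervos \cite{KPZ} study irreversible investment under elastic demand. In these works the equilibrium price is a spot price. Singular prices are known in other forms. A pointed peak of a rigid demand concentrates the capacity charge at one instant, and Horsley and Wrobel \cite{HW} give conditions under which prices have a continuous density. Karatzas, Lehoczky, and Shreve \cite{KLS} found local times in equilibrium asset prices. The singularity found here needs no peak of demand and is present throughout the deficit period.

Our results also describe how an optimally controlled diffusion meets a state constraint. The viscosity theory of Soner \cite{Soner}, Katsoulakis \cite{Kat}, Ishii and Loreti \cite{IL}, and Bouchard and Nutz \cite{BN}, on which \cite{HJV} builds, concerns the value function. In regular deterministic problems, optimal paths may follow the boundary, and Hager \cite{Hager} showed that the multiplier has a bounded density before the final time. With nondegenerate noise and unbounded drift, optimal paths never reach the boundary, see Lasry and Lions \cite{LL} and the recent work of Lise and Touzi \cite{LT}. For almost sure constraints, convex duality in general gives multipliers in the dual of $L^\infty$, see Geiersbach and Hinterm\"uller \cite{GH}. In our problem, optimal paths reach the boundary but spend no time on it, and the multiplier is a purely singular random measure. We know of no earlier result of this kind for controlled volatility.

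The existence of prices rests on known tools. These are the delay argument of \cite{Soner} and of Bettiol, Frankowska, and Vinter \cite{BFV}, which we run with a random clock, and convex duality in the spirit of Bismut \cite{Bismut}. The structure of prices comes from two further arguments. The first exchanges the noise of a fully stabilized producer for an independent one, and shows that full stabilization is almost never optimal. The second uses a change of measure to push the capacities down one node at a time, and shows that bounded prices cannot induce enough stabilization.

Section \ref{sec:model} describes the market. Section \ref{sec:reform} reduces the equilibrium problem to a convex control problem, whose behavior at the constraint is studied in Section \ref{sec:control}. Section \ref{sec:solve} contains the main theorems and Section \ref{sec:one} treats the one-node market. Section \ref{sec:concl} concludes, and the delay argument is given in the appendix.

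\textbf{Notations:} Inequalities between vectors and positive parts are taken coordinatewise. We write $\one=(1,\dots,1)$, $e_i$ for the basis vectors, and $\Delta$ for the unit simplex of $\R^N$. We use the conventions $\infty\cdot0=0$ and $[0,\infty]^N=\R^N_+$. Lebesgue measure is denoted by $\mathrm{Leb}$. For processes, ``a.e.'' refers to $\dd t\otimes\dd\P$. A nondecreasing process is identified with its random measure, and $\int_t^T$ means $\int_{(t,T]}$. The letter $L$ denotes a constant that may change from line to line. It depends on the data of the model, but never on the price cap $\rho$.

\section{The market problem}\label{sec:model}

\textbf{Network:} The nodes are $1,\dots,N$. Each line $e$ has a resistance $r^e\ge0$ and carries a flow $\phi^e\in[\underline\phi^e,\overline\phi^e]$. The set of lines at node $i$ is $K_i$, and $sgn(e,i)$ equals $+1$ at one end of $e$ and $-1$ at the other. The net inflow at node $i$ is
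\[
F^i(\phi)=\sum_{e\in K_i}\Big(sgn(e,i)\phi^e-\frac{r^e}{2}(\phi^e)^2\Big).
\]

\textbf{Demand and capacity process:} The demand $D:[0,T]\to\R^N_+$ is deterministic. Node $i$ has a fixed thermal capacity $\hat Q^i\ge0$ and a renewable capacity $Y^i$. Let $W$ be the canonical $N$-dimensional Brownian motion, with augmented filtration $(\Fc_t)$, and let $U\subseteq\R^N_+$ be compact and convex. A \textit{control} is a predictable process $u=(\mu,\alpha)$ with values in $U\times[0,1]^N$. Here $\mu$ is the investment rate and $\alpha$ the stabilization effort, and
\begin{equation}\label{eq:Y}
\dd Y^i_t=\mu^i_t\,\dd t+\sigma^i(1-\alpha^i_t)Y^i_t\,\dd W^i_t,\qquad Y_0=y_0 .
\end{equation}

\textbf{Network operation:} A dispatch $x=(w,g,\phi)$ consists of renewable outputs, thermal outputs and flows. Given $y\in\R^N_+$, it ranges over $\Xc(y)=[0,y]\times[0,\hat Q]\times[\underline\phi,\overline\phi]$ and supplies $S(x)=w+g+F(\phi)$. The \textit{reserve margin}
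\[
G(y,D)=\max_{x\in\Xc(y)}\min_i\big(S^i(x)-D^i\big)
\]
is the feasibility function of \cite{HJV}, so the demand can be served if and only if $G\ge0$. It is a concave nondecreasing function of $y-D$, and $G(y+a\one,D)=G(y,D)+a$. In particular
\begin{equation}\label{eq:G}
G(0,D)+\min_iy^i\le G(y,D)\le G(0,D)+\max_iy^i .
\end{equation}
The \textit{deficit period} is the relatively open set
\[
\Tc=\{t\in[0,T]:G(0,D_t)<0\}.
\]

\textbf{Costs:} For given $c_R\in\R^N_+$ and $h_\mu\in(0,\infty)^N$, the operating and investment costs are
\[
c(x)=c_R\cdot w+\sum_{i=1}^Nc^i(g^i),\qquad k(u,y)=h_\mu\cdot\mu+\sum_{i=1}^Ny^ih^i(\alpha^i).
\]
The following hypotheses are in force throughout the paper.

\begin{assumption}\label{ass:main}~\\
$(i)$ $\sigma^i>0$ and $y_0^i>0$ for every $i$, and $G(y_0,D_0)>0$.\\
$(ii)$ The functions $c^i$ on $[0,\hat Q^i]$ and $h^i$ on $[0,1]$ are convex, nondecreasing, Lipschitz, and vanish at $0$. Moreover $h^i(1)>0$.\\
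$(iii)$ $r^e\max(|\underline\phi^e|,|\overline\phi^e|)<1$ for every line $e$.\\
$(iv)$ $D$ has a Lipschitz derivative, and there is $\eta>0$ such that $\mu^0_t:=(\dot D_t)^++\eta\one\in U$ for all $t$.
\end{assumption}

Condition $(ii)$ covers the merit-order costs and the stabilization cost $h^i(\alpha)=h^i_\alpha\sigma^i\alpha$ of \cite{HJV}. Condition $(iii)$ says that a line delivers more power when more is sent. For the budget set $U=\{\mu\ge0:h_\mu\cdot\mu\le\bar\mu\}$, condition $(iv)$ is \cite[Assumption 4]{HJV}. We fix $\bar c>0$ that bounds the $c^i_R$ and the Lipschitz constants of the $c^i$. We also fix a common Lipschitz constant $H$ of the $h^i$, and set $m=\max_{\mu\in U}\max_i\mu^i$.

\textbf{Planning problem:} Let $\rho\in(0,\infty]$ be the value of lost load. A \textit{plan} is a triple $(u,x,v)$, where $u$ is a control, $x$ is predictable with $x_t\in\Xc(Y_t)$ for all $t$, and the shed load $v$ is bounded, predictable and $\R^N_+$-valued. If $\rho=\infty$ we require $v=0$. The plan is \textit{feasible} if $S(x_t)+v_t\ge D_t$ for all $t$, $\P$-a.s. The ISO minimizes, over feasible plans, the cost
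\[
\Jc(u,x,v)=\E\int_0^T\big(c(x_t)+\rho\,\one\cdot v_t+k(u_t,Y_t)\big)\dd t .
\]
The problem of \cite{HJV} is the case $\rho=\infty$.

\textbf{Prices:} A \textit{price} is an $\R^N$-valued, predictable, nondecreasing, right-continuous process $\Lambda$ with $\Lambda_0=0$ and $\Lambda_T\in L^2$. One unit of power supplied at node $i$ during $(s,t]$ earns $\Lambda^i_t-\Lambda^i_s$. We write its Lebesgue decomposition as
\[
\dd\Lambda_t=\lambda_t\,\dd t+\dd\nu_t,\qquad \kappa:=\one\cdot\nu,\qquad \dd\nu_t=n_t\,\dd\kappa_t .
\]
Here $\lambda\ge0$ and $n\in\Delta$ are predictable, and $\kappa$ is carried by a predictable $\dd t\otimes\dd\P$-null set. We call $\nu$ the \textit{scarcity measure}, and we say that $\Lambda$ is a \textit{spot price} if $\nu=0$.

\begin{definition}\label{def:eq}
A feasible plan $(u,x,v)$ and a price $\Lambda$ form an \textit{equilibrium} if
\begin{itemize}
\item[(E1)] the plan maximizes the profit $\E\int_0^T(S(x_t)+v_t)\cdot\dd\Lambda_t-\Jc(u,x,v)$ among all plans, feasible or not;
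\item[(E2)] excess supply has no value, that is, $\int_0^T(S(x_t)+v_t-D_t)\cdot\dd\Lambda_t=0$, $\P$-a.s.
\end{itemize}
\end{definition}

\begin{remark}
The profit is a sum of terms, one for each producer, each line and each consumer who sheds load. If $U$ is a box, (E1) says that each of them maximizes their own term. A shared budget couples the investment rates, and (E1) then allocates it to the most profitable projects. No agent is asked to care about reliability.
\end{remark}

\section{Reformulation of the equilibrium problem}\label{sec:reform}

We use several times the minimax theorem of Fan \cite{Fan}: if $A$ is convex, $B$ is compact and convex, and $f$ is convex on $A$ and concave and upper semicontinuous on $B$, then $\max_B\inf_Af=\inf_A\max_Bf$.

\subsection{The day ahead problem}

For $y\in\R^N_+$ and $D\in\R^N$, the least operating cost is
\[
C_\rho(y,D)=\min_{x\in\Xc(y)}\big\{c(x)+\rho\,\one\cdot(D-S(x))^+\big\}.
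\]
Note that $C_\infty$ is finite exactly where $G\ge0$, and is at most $L(1+|y|)$ there. For $\lambda,n\in\R^N_+$, set
\[
\Phi(\lambda;y,D)=\min_{x\in\Xc(y)}\big\{c(x)+\lambda\cdot(D-S(x))\big\},\qquad
\Psi(n;y,D)=\max_{x\in\Xc(y)}n\cdot(S(x)-D).
\]
Optimizing over $w$ shows that both are affine in $y$:
\begin{equation}\label{eq:affine}
\Phi(\lambda;y,D)=\Phi(\lambda;0,D)-(\lambda-c_R)^+\cdot y,\qquad \Psi(n;y,D)=\Psi(n;0,D)+n\cdot y .
\end{equation}
By the minimax theorem,
\begin{equation}\label{eq:dual}
C_\rho(y,D)=\sup_{\lambda\in[0,\rho]^N}\Phi(\lambda;y,D),\qquad G(y,D)=\min_{n\in\Delta}\Psi(n;y,D).
\end{equation}
Hence $C_\rho$ is convex, lower semicontinuous and nonincreasing in $y$, and it is Lipschitz if $\rho<\infty$. Our first observation is that nodal prices stay bounded however small the margin is, provided it is positive. Fix $\gamma>1$ such that $1+r^e|\phi^e|\le\gamma(1-r^e|\phi^e|)$ for all lines and all flows within the limits, and put $\bar\lambda=\gamma^N\bar c$.

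\begin{proposition}\label{prop:static}
If $G(y,D)>0$, every maximizer of $\Phi(\cdot\,;y,D)$ over $[0,\rho]^N$ belongs to $[0,\bar\lambda]^N$. If $G(y,D)\ge0$ and $\rho\in[\bar\lambda,\infty]$, then $C_\rho(y,D)=C_{\bar\lambda}(y,D)$.
\end{proposition}

\begin{proof}
Let $G(y,D)>0$ and suppose that a maximizer $\lambda$ has a coordinate above $\bar\lambda$. Then one of the $N$ intervals $(\gamma^l\bar c,\gamma^{l+1}\bar c]$, $0\le l<N$, contains no coordinate of $\lambda$. Let $A$ be the set of nodes whose price lies above this interval, and put $n^i=\lambda^i1_A(i)$ and $\lambda_\varepsilon=\lambda-\varepsilon n$. For small $\varepsilon\ge0$, the prices $\lambda_\varepsilon$ in $A$ exceed $\bar c$, and they exceed $\gamma$ times every price outside $A$.

The minimization that defines $\Phi(\lambda_\varepsilon)$ splits over plants and lines. The plants in $A$ run at full capacity. The revenue of a line from $j\notin A$ to $i\in A$, with the flow counted towards $i$, has derivative $\lambda^i_\varepsilon(1-r^e\phi^e)-\lambda^j(1+r^e\phi^e)>0$, so this line is saturated. The revenue of a line inside $A$ is merely multiplied by $1-\varepsilon$, and the other terms do not depend on $\varepsilon$. Therefore a minimizer $x$ for $\varepsilon=0$ remains one for small $\varepsilon$. By the same description, $x$ maximizes $n\cdot S$. We obtain the contradiction
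\[
\Phi(\lambda_\varepsilon)-\Phi(\lambda)=\varepsilon\,n\cdot(S(x)-D)=\varepsilon\Psi(n;y,D)\ge\varepsilon(\one\cdot n)G(y,D)>0 .
\]
If $G(y,D)>0$, the supremum of $\Phi$ over $\R^N_+$ is attained, because $\Phi(\lambda)\le\max_{\Xc(y)}c-(\one\cdot\lambda)G(y,D)$. Thus $C_\infty=C_{\bar\lambda}$ at such points. If $G(y,D)=0$, lower semicontinuity gives $C_\infty(y,D)\le\liminf_{\varepsilon\downarrow0}C_{\bar\lambda}(y,D-\varepsilon\one)=C_{\bar\lambda}(y,D)$. Since $C_\rho$ increases with $\rho$, the proof is complete.
\end{proof}

For the present costs, this proves the Lipschitz property postulated in \cite[Assumption 5(i)]{HJV}. From now on, $\rho\in[\bar\lambda,\infty]$.

\subsection{Convexity of the planning problem}

For $t<T$ and $y\in(0,\infty)^N$, start \eqref{eq:Y} from $Y_t=y$ and define
\[
J_\rho(t,y;u)=\E\int_t^T\big(C_\rho(Y_s,D_s)+k(u_s,Y_s)\big)\dd s,\qquad V_\rho(t,y)=\inf_uJ_\rho(t,y;u).
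\]
The infimum is over controls that depend only on the increments of $W$ after $t$. We omit $(t,y)$ when it equals $(0,y_0)$. Since paths are continuous, $J_\infty(t,y;u)$ is finite if and only if $G(Y_s,D_s)\ge0$ for all $s$, $\P$-a.s. A measurable choice of optimal dispatch shows that $V_\rho$ is the value of the planning problem, and that the minimizers of $J_\rho$ are the controls of the optimal plans.

Under any control, $Y$ stays in $(0,\infty)^N$ and $\E\sup_s|Y_s|^4\le L(1+|y|^4)$. We may therefore replace $\alpha$ by the \textit{exposed capacity} $z^i=(1-\alpha^i)Y^i$. A control becomes a pair $(\mu,z)$ such that
\begin{equation}\label{eq:z}
\dd Y^i_s=\mu^i_s\,\dd s+\sigma^iz^i_s\,\dd W^i_s,\qquad \mu\in U,\qquad 0\le z\le Y .
\end{equation}
The stabilization cost becomes $\mathsf h^i(y,z)=yh^i(1-z/y)$. On $\{0\le z\le y\}$ this function is convex, and $H$-Lipschitz in each variable. Convexity with respect to the control always refers to the variables $(\mu,z)$. By a \textit{weak control} we mean a predictable solution of \eqref{eq:z} on an arbitrary filtered probability space, driven by a Brownian motion of that filtration.

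\begin{lemma}\label{lem:convex}
$(i)$ $V_\rho(t,\cdot)$ is convex, and $V_\rho(t,y)\le L(1+|y|)$ if $G(y,D_t)\ge0$. The infimum is attained whenever it is finite.\\
$(ii)$ Every weak control starting from $(t,y)$ costs at least $V_\rho(t,y)$.\\
$(iii)$ For every control and $s\in[t,T)$, the conditional expectation given $\Fc_s$ of the cost on $[s,T]$ is at least $V_\rho(s,Y_s)$.
\end{lemma}

\begin{proof}
$(i)$ The pairs satisfying \eqref{eq:z} form a bounded, closed and convex subset of $L^2(\dd t\otimes\dd\P)$, which is weakly compact. The cost is jointly convex in $(y,\mu,z)$, and lower semicontinuous by Fatou's lemma. The bound is obtained with the control $(\mu,z)=(\mu^0,0)$, along which $G$ increases.

$(ii)$ Let $(\bar\mu,\bar z)$ be the predictable projection of $(\mu,z)$ on the filtration $(\mathcal H_s)$ of the Brownian increments after $t$. Future increments are independent of the larger filtration, so $\bar Y_s=\E[Y_s|\mathcal H_s]$ is the capacity associated with $(\bar\mu,\bar z)$. The constraints in \eqref{eq:z} are preserved, and the cost does not increase by Jensen's inequality.

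$(iii)$ Once the path up to time $s$ is fixed, the rest of the control is a control from $(s,Y_s)$ whose cost is this conditional expectation. This is the pseudo-Markov property, see \cite{CTT}.
\end{proof}

\subsection{Equivalent formulation of the equilibrium}

If $\rho<\infty$, shedding load yields unbounded profits unless $\nu=0$ and $\lambda\in[0,\rho]^N$ a.e. In this sense $\rho$ is a price cap. We call such prices \textit{admissible}. If $\rho=\infty$, every price is admissible. For an admissible price, define
\[
\Lc_\Lambda(u)=\E\Big[\int_0^T\big(k(u_t,Y_t)+\Phi(\lambda_t;Y_t,D_t)\big)\dd t-\int_0^T\Psi(n_t;Y_t,D_t)\,\dd\kappa_t\Big],
\qquad R_t=\int_0^t(\lambda_s-c_R)^+\dd s+\nu_t .
\]
The process $R$ is the rent earned by one unit of renewable capacity.

\begin{proposition}\label{prop:equiv}
A feasible plan and a price $\Lambda$ form an equilibrium if and only if the plan is optimal, $\Lambda$ is admissible, and $\inf_u\Lc_\Lambda(u)\ge V_\rho$. In that case, every optimal control $u$ satisfies:
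\begin{itemize}
\item[(a)] $\lambda_t$ maximizes $\Phi(\cdot\,;Y_t,D_t)$ over $[0,\rho]^N$, a.e.;
\item[(b)] $\Psi(n_t;Y_t,D_t)=G(Y_t,D_t)=0$, $\dd\kappa\,\dd\P$-almost everywhere;
\item[(c)] $u$ maximizes $\E\big[\int_0^TY_t\cdot\dd R_t-\int_0^Tk(u_t,Y_t)\dd t\big]$ among all controls.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Lambda$ be admissible. The measures $\dd t$ and $\dd\kappa$ live on disjoint predictable sets, so the dispatch can be optimized pointwise for each of them. The largest profit attainable with a control $u$ is therefore $\E\int_0^TD\cdot\dd\Lambda-\Lc_\Lambda(u)$. Every feasible plan then satisfies
\[
\Jc\ \ge\ \E\int_0^TD\cdot\dd\Lambda-\text{profit}\ \ge\ \inf_u\Lc_\Lambda(u).
\]
The first inequality is an equality if and only if (E2) holds, and the second if and only if (E1) holds. This proves the equivalence. By \eqref{eq:dual} we have $\Lc_\Lambda\le J_\rho$, so an optimal control satisfies $V_\rho\le\inf\Lc_\Lambda\le\Lc_\Lambda(u)\le J_\rho(u)=V_\rho$. The equality $\Lc_\Lambda(u)=J_\rho(u)$ gives (a) and (b). The equality $\Lc_\Lambda(u)=\inf\Lc_\Lambda$ is (c), by \eqref{eq:affine}.
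\end{proof}

\section{Control problem near the state constraint}\label{sec:control}

\subsection{Cost of restoring feasibility}

A small lack of capacity can be repaired at a proportional cost, by pausing the plan and investing at rate $\mu^0$ under full stabilization. The proof is in Appendix \ref{app:delay}.

\begin{proposition}\label{prop:delay}
$(i)$ If $G(y,D_t)\ge0$ and $\delta\in[0,1]$, then $V_\rho(t,y)\le V_\rho(t,y+\delta\one)+L\delta(1+|y|)$.\\
$(ii)$ Every control $u$ from $(0,y_0)$ satisfies $V_\infty\le J_{\bar\lambda}(u)+L\,\big\|\sup_tG(Y_t,D_t)^-\big\|_{L^2}$.
\end{proposition}

\subsection{Nondegeneracy of the optimal capacity}

Full stabilization is what makes the constraint viable. Nevertheless, an optimal control uses it only on a null set of times.

\begin{proposition}\label{prop:nondeg}
Let $u$ be optimal for $V_\rho$. Then $z^i>0$ a.e.\ for every $i$, and the law of $Y_t$ is absolutely continuous for almost every $t$. In particular,
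\[
\mathrm{Leb}\{t:G(Y_t,D_t)=0\}=0,\quad\P\text{-a.s.}
\]
\end{proposition}

\begin{proof}
Fix $i$ and let $\Gamma=\{(t,\omega):z^i_t=0\}$. Enlarge the space with an independent scalar Brownian motion $B$, and set
\[
\tilde W^i=\int_0^\cdot1_{\Gamma^c}\,\dd W^i+\int_0^\cdot1_\Gamma\,\dd B,\qquad \tilde W^j=W^j\quad(j\ne i).
\]
By L\'evy's theorem $\tilde W$ is a Brownian motion, and \eqref{eq:z} still holds with $\tilde W$ in place of $W$. For $a>0$, let $\xi$ solve
\[
\dd\xi=a\sigma^i\xi1_\Gamma\,\dd B=a\sigma^i\xi1_\Gamma\,\dd\tilde W^i,\qquad\xi_0=1 .
\]
The set $\Gamma$ is determined by $W$, so $\E[\xi_t|W]=1$. For $0<\delta<y_0^i/a$, let $\theta=\inf\{t:a\delta\xi_t\ge Y^i_t\}\wedge T$ and
\[
Y'_t=Y_t+\delta\xi_{t\wedge\theta}\,e_i,\qquad z'_t=z_t+a\delta\xi_t1_\Gamma1_{\{t\le\theta\}}\,e_i .
\]
Then $0\le z'\le Y'$, so $(\mu,z')$ is a weak control from $y_0+\delta e_i$, driven by $\tilde W$, with capacity $Y'$.

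Since $Y'\ge Y$, the operating cost does not increase. By convexity, $\mathsf h^i(y,z)\le h^i(1)(y-z)$, with equality at $z=0$. Using this on $\Gamma$, and the Lipschitz property elsewhere, we get
\[
\mathsf h^i(Y'^i_t,z'^i_t)-\mathsf h^i(Y^i_t,z^i_t)\le H\delta\xi_{t\wedge\theta}-h^i(1)\,a\delta\xi_t1_\Gamma1_{\{t\le\theta\}} .
\]
Lemma \ref{lem:convex}$(ii)$ now gives
\[
\frac{V_\rho(0,y_0+\delta e_i)-V_\rho(0,y_0)}{\delta}\le HT-a\,h^i(1)\,\E\int_0^\theta\xi_t1_\Gamma\,\dd t .
\]
As $\delta\downarrow0$ we have $\theta\uparrow T$, so the last expectation tends to $\E\int_0^T1_\Gamma\,\dd t$. The left-hand side has a finite limit, because $V_\rho(0,\cdot)$ is convex and finite near $y_0$. Since $a$ is arbitrary, $\Gamma$ is a null set.

We next use Krylov's estimate \cite[Chapter 2, \S2]{Krylov}. If an It\^o process $\dd X=b\,\dd t+\Sigma\,\dd W$ in $\R^N$ has bounded coefficients up to its exit time $\tau$ from a ball, then for all Borel $f\ge0$
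\[
\E\int_0^{T\wedge\tau}|\det\Sigma_t|^{2/(N+1)}f(t,X_t)\,\dd t\le\text{const}\cdot\|f\|_{L^{N+1}} .
\]
For $X=Y$ we have $\det\Sigma=\prod_i\sigma^iz^i>0$ a.e. Taking for $f$ the indicator of a null set and letting the ball grow, we find that $\dd t\,\P(Y_t\in\dd y)$ is absolutely continuous. Hence so is the law of $Y_t$, for almost every $t$. Finally, $\{y:G(y,D_t)=0\}$ is a null set, since it meets each line parallel to $\one$ at most once.
\end{proof}

\section{Solving the equilibrium problem}\label{sec:solve}

\subsection{Existence of prices}

\begin{proposition}\label{prop:exist}
For every $\rho\in[\bar\lambda,\infty]$ there exists an equilibrium.
\end{proposition}

\begin{proof}
Let first $\rho=\infty$. For $\zeta$ in the Banach space $L^2(\Omega;C[0,T])$, define
\[
\Vc(\zeta)=\inf\big\{J_{\bar\lambda}(u):G(Y_t,D_t)+\zeta_t\ge0\ \text{for all }t,\ \P\text{-a.s.}\big\}.
\]
This function is convex and nonincreasing. Proposition \ref{prop:static} gives $\Vc(0)=V_\infty$, and Proposition \ref{prop:delay}$(ii)$ gives $\Vc(\zeta)\ge V_\infty-L\|\zeta\|$. By the Hahn--Banach theorem, there is a continuous linear form $\Ic$ such that $\Vc(\zeta)\ge V_\infty-\Ic(\zeta)$ for all $\zeta$. It is positive because $\Vc$ is nonincreasing.

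For $f\in C[0,T]$, the form $\xi\mapsto\Ic(\xi f)$ on $L^2(\Omega)$ is represented by a random variable $M(f)\in L^2$, and $M$ is linear and positive. Apply the Riesz theorem pathwise, on a countable dense set of functions that contains $1$ and is a vector space over the rationals. We obtain a random measure $\tilde\kappa$, of total mass $M(1)$, such that $\Ic(\zeta)=\E\int\zeta\,\dd\tilde\kappa$ for $\zeta=\xi f$, and then for all $\zeta$ by density. Let $\kappa$ be the dual predictable projection of $\tilde\kappa$. It represents $\Ic$ on adapted processes, and $\|\kappa_T\|_{L^2}\le2\|M(1)\|_{L^2}$, see \cite[Chapter VI]{DM}. Taking $\zeta=-G(Y,D)$ yields
\begin{equation}\label{eq:kappa}
J_{\bar\lambda}(u)-\E\int_{[0,T]}G(Y_t,D_t)\,\dd\kappa_t\ge V_\infty\quad\text{for every control }u .
\end{equation}
For an optimal control, this shows that $\kappa$ is carried by $\{G(Y,D)=0\}$. Thus $\kappa$ has no mass at $0$, and it is singular by Proposition \ref{prop:nondeg}.

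Consider the prices $\dd\Lambda=\lambda\,\dd t+n\,\dd\kappa$, where $(\lambda,n)$ is predictable with values in $[0,\bar\lambda]^N\times\Delta$. These pairs form a weakly compact convex subset of $L^2(\dd t\,\dd\P)\times L^2(\dd\kappa\,\dd\P)$. The functional $\Lc_\Lambda(u)$ is convex in the control. It is concave and norm continuous in $(\lambda,n)$, hence weakly upper semicontinuous. By \eqref{eq:dual} and measurable selection, its maximum over $(\lambda,n)$ is the left-hand side of \eqref{eq:kappa}. The minimax theorem provides $\Lambda$ with $\inf_u\Lc_\Lambda(u)\ge V_\infty$, and Proposition \ref{prop:equiv} applies.

If $\rho<\infty$, the last paragraph applies directly with $\kappa=0$ and $\lambda\in[0,\rho]^N$.
\end{proof}

\subsection{The marginal value of capacity}

Fix an equilibrium price $\Lambda$ and an optimal control $u$. Define the Lipschitz functions
\begin{equation}\label{eq:driver}
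f^i(b)=\max_{\alpha\in[0,1]}\big\{\sigma^i(1-\alpha)b-h^i(\alpha)\big\},\qquad b\in\R .
\end{equation}
They satisfy $f^i\ge-H$, and $f^i(b)\le0$ for $b\le0$. A backward equation with Lipschitz driver and square-integrable terminal value has a unique square-integrable solution \cite{PP}. Applying this to $p+R$, we obtain $(p,q)$ such that
\begin{equation}\label{eq:bsde}
p^i_t=R^i_T-R^i_t+\int_t^Tf^i(q^{ii}_s)\,\dd s-\sum_{j=1}^N\int_t^Tq^{ij}_s\,\dd W^j_s,\qquad i=1,\dots,N .
\end{equation}
The process $p$ is right-continuous, can only jump downwards, and satisfies $p^i\ge-HT$.

\begin{proposition}\label{prop:adjoint}
$(i)$ A.e., $\mu_t$ maximizes $(p_t-h_\mu)\cdot\mu$ over $U$, and $\alpha^i_t$ attains the maximum in $f^i(q^{ii}_t)$.\\
$(ii)$ For each $t<T$, $\P$-a.s., $-p_t$ is a subgradient of $V_\rho(t,\cdot)$ at $Y_t$.\\
$(iii)$ For each $t<T$, $|p_t|\le L(1+|Y_t|)$ $\P$-a.s.\ on $\{G(Y_t,D_t)>0\}$.\\
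$(iv)$ $q^{ii}\le0$ a.e.\ for every $i$.
\end{proposition}

\begin{proof}
$(i)$ Let $u'$ be a control on $[t,T]$ with capacity $Y'$. Apply It\^o's formula to $p\cdot Y'$ and use $p_T=0$. The stochastic integrals are martingales, so \eqref{eq:driver} gives
\begin{equation}\label{eq:verif}
\E\Big[\int_t^TY'\cdot\dd R-\int_t^Tk(u',Y')\,\dd s\,\Big|\,\Fc_t\Big]\le p_t\cdot Y'_t+\E\Big[\int_t^T\max_{\mu\in U}(p_s-h_\mu)\cdot\mu\,\dd s\,\Big|\,\Fc_t\Big].
\end{equation}
Since $Y'>0$, equality holds if and only if $u'$ has the properties in $(i)$ on $[t,T]$. A control with these properties exists by measurable selection. Taking $t=0$ and using Proposition \ref{prop:equiv}(c), we see that $u$ has them too.

$(ii)$ Let $u'$ be a control of finite cost from a deterministic point $(t,y)$. By \eqref{eq:affine}, \eqref{eq:dual} and Proposition \ref{prop:equiv},
\[
C_\rho(Y'_s,D_s)-C_\rho(Y_s,D_s)\ge-(\lambda_s-c_R)^+\cdot(Y'_s-Y_s)\quad\text{a.e.},
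\]
and $n_s\cdot(Y'_s-Y_s)=\Psi(n_s;Y'_s,D_s)\ge0$ for $\dd\kappa\,\dd\P$-almost every $(s,\omega)$. The difference of the operating costs is therefore at least $-\int_t^T(Y'-Y)\cdot\dd R$. Combine \eqref{eq:verif} for $u'$, the equality in \eqref{eq:verif} for $u$, and Lemma \ref{lem:convex}$(iii)$. We get
\[
J_\rho(t,y;u')\ge V_\rho(t,Y_t)-p_t\cdot(y-Y_t),\quad\P\text{-a.s.}
\]
We take $u'$ optimal and let $y$ range over the rational points of the domain of $V_\rho(t,\cdot)$. The inequality extends to the interior of the domain by continuity, and to its boundary by convexity.

$(iii)$ If $G(Y_t,D_t)>0$, we may take $y=Y_t-\delta\one$ with $\delta$ small. Proposition \ref{prop:delay}$(i)$ gives $\one\cdot p_t\le L(1+|Y_t|)$, and we already know that $p^i_t\ge-HT$.

$(iv)$ Almost every $t$ is an $L^2$-Lebesgue point of $s\mapsto(q_s,z_s)\in L^2(\Omega)$, and a point of differentiability of $s\mapsto\sum_j\E[R^j_s+\int_0^s|f^j(q^{jj}_r)|\dd r]$. Fix such a $t$ and write $\omega_\delta=W_{t+\delta}-W_t$. As $\delta\downarrow0$, in $L^1$,
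\[
Y^j_{t+\delta}=Y^j_t+\sigma^jz^j_t\omega^j_\delta+o(\sqrt\delta),\qquad p_{t+\delta}=p_t+q_t\omega_\delta+o(\sqrt\delta).
\]
Let $\Theta$ be the map of Wiener space that changes the sign of the increments of $W^i$ after time $t$. It preserves $\P$ and fixes $\Fc_t$-measurable variables. By $(ii)$ and the monotonicity of the subdifferential of the deterministic convex function $V_\rho(t+\delta,\cdot)$,
\[
0\ge\frac1\delta\,(p_{t+\delta}-p_{t+\delta}\circ\Theta)\cdot(Y_{t+\delta}-Y_{t+\delta}\circ\Theta)=4\sigma^iz^i_tq^{ii}_t\,\frac{(\omega^i_\delta)^2}{\delta}+\varepsilon_\delta ,
\]
where $\varepsilon_\delta\to0$ in probability. The variable $\omega^i_\delta/\sqrt\delta$ is standard normal and independent of $\Fc_t$. Hence $z^i_tq^{ii}_t\le0$, $\P$-a.s., and Proposition \ref{prop:nondeg} concludes the proof.
\end{proof}

\subsection{Necessity of scarcity payments}

The next estimate is the core of the paper. By \eqref{eq:driver}, a producer stabilizes only if the value of its capacity rises when its own noise is unfavorable. During a long unfavorable spell, either the capacity falls or this value keeps rising. The value is bounded as long as the margin is positive, so it can absorb the spell only by being paid out.

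\begin{proposition}\label{prop:tilt}
Let $I\subseteq(0,T)$ be an open interval that meets $\Tc$. There are a constant $L_I>0$ and probabilities $\Q_a=Z_a\cdot\P$, $a>0$, all independent of $\rho$, with $Z_a>0$, $\E[Z_a^2]\le e^{Ta^2}$ and $\E[Z_a\log Z_a]\le Ta^2/2$, such that in every equilibrium
\begin{equation}\label{eq:tilt}
\Q_a\big[G(Y_t,D_t)\ge0\text{ for all }t\in I\big]\le\frac14+\frac{L_I}{a}\Big(1+\E^{\Q_a}[\kappa(I)]\Big).
\end{equation}
\end{proposition}

\begin{proof}
Choose $s_N\in I\cap\Tc$ and put $\varepsilon=-G(0,D_{s_N})>0$. Take $l>0$ so small that $s_0:=s_N-Nl\in I$ and $mN^2l\le\varepsilon/4$. Set $s_i=s_0+il$, $I_i=(s_{i-1},s_i]$ and
\[
Z_a=\exp\Big(-a\sum_{i=1}^N(W^i_{s_i}-W^i_{s_{i-1}})-\frac{Nla^2}{2}\Big).
\]
The bounds on $Z_a$ follow from $Nl\le T$. Under $\Q=\Q_a$, the coordinate $W^i$ has drift $-a$ on $I_i$ and no drift elsewhere. Since $Z_a\in L^2$, the integrals of $z$ and $q$ against the $\Q$-Brownian motion are $\Q$-martingales, by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. Let
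\[
\theta=\inf\{t\ge s_0:G(Y_t,D_t)<0\}\wedge s_N .
\]

\textbf{Step 1: the exposed capacity is small.} Under $\Q$, the positive process $Y^i$ has drift $\mu^i-a\sigma^iz^i1_{I_i}$. Thus $Y^i_t-mt$ is a supermartingale, $\E^\Q|Y_\tau|\le L$ for all stopping times $\tau\le T$, and
\begin{equation}\label{eq:step1}
a\,\E^\Q\int_{I_i}z^i_t\,\dd t\le L .
\end{equation}

\textbf{Step 2: the incentive to stabilize is small.} On $I_i$ only $W^i$ has a drift. Hence, on this interval and up to a $\Q$-martingale,
\[
\dd p^i_t=-\dd R^i_t-f^i(q^{ii}_t)\,\dd t-aq^{ii}_t\,\dd t\ \ge\ -\dd R^i_t+a|q^{ii}_t|\,\dd t,
\]
where we used Proposition \ref{prop:adjoint}$(iv)$. By Proposition \ref{prop:nondeg}, the margin is positive at almost every time in $[s_0,\theta)$. At almost every such time we have $\lambda^i\le\bar\lambda$, by Propositions \ref{prop:static} and \ref{prop:equiv}(a), and $p^i\le L(1+|Y|)$, by Proposition \ref{prop:adjoint}$(iii)$. Since $p^i$ only jumps downwards, the last bound holds at every time in $(s_0,\theta]$. Recall also that $p^i\ge-HT$. Integrating from $s_{i-1}\wedge\theta$ to $s_i\wedge\theta$, we find
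\begin{equation}\label{eq:step2}
a\,\E^\Q\int_{I_i}1_{\{t<\theta\}}|q^{ii}_t|\,\dd t\le L+\E^\Q[\nu^i(I_i)].
\end{equation}

\textbf{Step 3: the capacity is small.} Choose $\alpha_0\in(0,1)$ with $h^i(\alpha_0)>0$ for all $i$. If $\alpha^i_t\le\alpha_0$, then $Y^i_t\le z^i_t/(1-\alpha_0)$. If $\alpha^i_t>\alpha_0$, comparing this maximizer with $\alpha=0$ in \eqref{eq:driver} gives $\sigma^i|q^{ii}_t|\ge h^i(\alpha_0)$. In both cases, $Y^i_t\wedge\varepsilon\le L(z^i_t+\varepsilon|q^{ii}_t|)$. By \eqref{eq:step1} and \eqref{eq:step2}, there is $L_I$ such that
\begin{equation}\label{eq:step3}
\sum_{i=1}^N\frac1l\int_{I_i}\E^\Q\big[1_{\{t<\theta\}}(Y^i_t\wedge\varepsilon)\big]\dd t\le\frac{\varepsilon L_I}{a}\Big(1+\E^\Q[\kappa(I)]\Big).
\end{equation}
Let $A$ be the event in \eqref{eq:tilt}. It is contained in $\{t<\theta\}\in\Fc_t$ for every $t\in(s_0,s_N)$. For these $t$, Step 1 and Jensen's inequality give
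\[
\E^\Q\big[1_A(Y^i_{s_N}\wedge\varepsilon)\big]\le\E^\Q\big[1_{\{t<\theta\}}(Y^i_t\wedge\varepsilon)\big]+mNl .
\]
On $A$ we have $\max_iY^i_{s_N}\ge\varepsilon$, by \eqref{eq:G}. Average the last display over $t\in I_i$ and sum over $i$. This bounds $\varepsilon\Q[A]$ by the left-hand side of \eqref{eq:step3} plus $mN^2l$, which proves \eqref{eq:tilt}.
\end{proof}

We can now describe the market under the almost sure reliability constraint.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:main} hold and let $\rho=\infty$.
\begin{itemize}
\item[(i)] An equilibrium exists. The equilibrium plans are the optimal plans of the ISO, and every equilibrium price supports each of them.
\item[(ii)] In every equilibrium, $\lambda\in[0,\bar\lambda]^N$ a.e. The scarcity measure $\nu$ is the same in all equilibria. It is carried by the closed set $\{t:G(Y_t,D_t)=0\}$, which is $\P$-a.s.\ a subset of $\Tc$ of Lebesgue measure zero.
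\item[(iii)] For every open interval $I\subseteq(0,T)$ that meets $\Tc$, there is $c_I>0$ such that
\[
\log\E\big[e^{b\kappa(I)}\big]\ge c_Ib^2-b\quad\text{for all }b>0 .
\]
In particular, the scarcity payment $\kappa(I)$ exceeds any given level with positive probability.
\item[(iv)] An equilibrium with a spot price exists if and only if $G(0,D_t)\ge0$ for all $t\in[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions \ref{prop:equiv} and \ref{prop:exist}.

For (ii), the set $\{t:G(Y_t,D_t)=0\}$ carries $\nu$ by Proposition \ref{prop:equiv}(b), and it is null by Proposition \ref{prop:nondeg}. It lies in $\Tc$ by \eqref{eq:G}, since $Y>0$. Propositions \ref{prop:static} and \ref{prop:equiv}(a) then bound $\lambda$. To prove uniqueness, fix one optimal control. For almost every $t$, the law of $Y_t$ is absolutely continuous, so the convex function $V_\infty(t,\cdot)$ is $\P$-a.s.\ differentiable at $Y_t$. By Proposition \ref{prop:adjoint}$(ii)$,
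\[
p_t=-\nabla_yV_\infty(t,Y_t)
\]
for these $t$, whatever the equilibrium price. As $p$ is right-continuous and $p_T=0$, the whole process $p$ is determined. So is its martingale part, hence $q$, and then $R$ by \eqref{eq:bsde}. Finally, $\nu$ is the singular part of $R$.

For (iii), the left-hand side of \eqref{eq:tilt} equals one, so $\E^{\Q_a}[\kappa(I)]\ge3a/(4L_I)-1$. By Jensen's inequality,
\[
\log\E\big[e^{b\kappa(I)}\big]=\log\E^{\Q_a}\big[e^{b\kappa(I)-\log Z_a}\big]\ge\frac{3ab}{4L_I}-b-\frac{Ta^2}{2}.
\]
We take $a=3b/(4L_IT)$. For a bounded variable, the left-hand side would grow at most linearly in $b$.

For (iv), if $\Tc=\emptyset$ then $\nu=0$ by (ii). Otherwise $\Tc$ meets $(0,T)$, and $\nu\ne0$ by (iii).
\end{proof}

\begin{remark}
The integrability required of prices is not the cause of (iv). Suppose that a spot price satisfies Definition \ref{def:eq} with only $\E\int_0^T|\lambda_t|\dd t<\infty$. The proof of Proposition \ref{prop:equiv} still shows that the plan is optimal and that (a) holds. Hence $\lambda$ is bounded, and the theorem applies. Moreover, since $I$ is arbitrary in (iii), adding capacity payments on finitely many fixed dates to a spot price does not restore the equilibrium.
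\end{remark}

\begin{remark}
Part (iii) is an effect of the noise. Take one node with $\sigma=0$, $U=[0,m]$, $\dot D>0$, thermal cost $c_Rg$ and $y_0+\hat Q<D_T$. Then $c_R\,\dd t$ plus a mass $h_\mu$ at time $T$ is an equilibrium price: producers are indifferent between all investment paths, and a feasible one ends with zero margin. This is the classical charge at the peak, and the price is a spot price before $T$. Any $\sigma>0$ spreads singular payments over the whole deficit period, however large $y_0$ is.
\end{remark}

In practice prices are capped, and load is shed when the cap is reached. Raising the cap recovers the cost of the reliable system, but not its reliability.

\begin{theorem}\label{th:cap}
Let Assumption \ref{ass:main} hold. For every $\rho\in[\bar\lambda,\infty)$ there is an equilibrium with a spot price, and every equilibrium satisfies
\[
\E\big[\mathrm{Leb}\{t:G(Y_t,D_t)<0\}\big]\le L/\rho .
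\]
For every open interval $I\subseteq(0,T)$ that meets $\Tc$, there is $c'_I>0$, independent of $\rho$ and of the equilibrium, such that
\[
\P\big[G(Y_t,D_t)<0\text{ for some }t\in I\big]\ge c'_I .
\]
Moreover $V_\rho\uparrow V_\infty$ as $\rho\to\infty$, and if $\Tc\neq\emptyset$ then $V_\rho<V_\infty$ for every finite $\rho$.
\end{theorem}

\begin{proof}
Existence is Proposition \ref{prop:exist}. At almost every time with $G(Y_t,D_t)<0$, some $\lambda^i_t$ equals $\rho$. Otherwise, by concavity, $\lambda_t$ would maximize $\Phi$ over $\R^N_+$, and $C_\infty(Y_t,D_t)$ would be finite. By \eqref{eq:bsde} and Proposition \ref{prop:adjoint}$(iii)$,
\[
(\rho-\bar c)\,\E\big[\mathrm{Leb}\{t:G(Y_t,D_t)<0\}\big]\le\E[\one\cdot R_T]\le\one\cdot p_0+NHT\le L .
\]
Since $\rho-\bar c\ge(1-1/\gamma)\rho$, the first bound follows.

Next, apply \eqref{eq:tilt} with $\kappa=0$ and $a=4L_I$. A shortage in $I$ has $\Q_a$-probability at least $1/2$. By the Cauchy--Schwarz inequality, its $\P$-probability is at least $c'_I=\frac14e^{-16TL_I^2}$.

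Let $(\mu,z)$ be a weak limit of optimal controls along a sequence $\rho\to\infty$. For every finite $\rho'$, weak lower semicontinuity gives $J_{\rho'}(\mu,z)\le\lim_\rho V_\rho$. Letting $\rho'\uparrow\infty$, we get $V_\infty\le\lim_\rho V_\rho$ by monotone convergence, and the reverse inequality is clear. If $V_\rho=V_\infty$ for a finite $\rho$, an optimal control for $V_\infty$ is also optimal for $V_\rho$. It then belongs to an equilibrium without shortages, which forces $\Tc=\emptyset$.
\end{proof}

\begin{remark}
The last assertion proves, for the lost-load penalty, the convergence of penalized values expected in \cite[Remark 6.1]{HJV}. In the long-term scenario of that paper, the thermal capacity is $15600$ MW and the total demand after $t$ years is $10000(1+t/17)$ MW. The deficit period thus contains the whole second decade. The constants $c_I$ and $c'_I$ can be very small, which is consistent with the absence of stabilization in the simulations reported there.
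\end{remark}

\section{The one-node market}\label{sec:one}

Theorem \ref{th:main} does not say whether $\nu$ consists of atoms. We now answer this for $N=1$, $U=[0,m]$ and $\dot D>0$, with $\rho=\infty$. Put $d_t=D_t-\hat Q$, so that the margin is $X_t=Y_t-d_t$ and $\Tc=\{t:d_t>0\}$. We write $V$ for the function $V_\infty(\cdot,\cdot)$. For $t\in(0,T)$, define
\[
\pi(t)=-\partial^+_yV(t,d_t)\quad\text{if }t\in\Tc,\qquad\pi(t)=+\infty\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:one}
$V$ is continuous on $\{(t,y):t<T,\ y>0,\ y\ge d_t\}$, and $h_\mu\le\pi(t)<\infty$ for $t\in\Tc\cap(0,T)$.
\end{lemma}

\begin{proof}
The slopes of the convex function $V(t,\cdot)$ are at most $L$, by its linear growth, and at least $-L(1+y)$, by Proposition \ref{prop:delay}$(i)$. So $\pi$ is finite on $\Tc\cap(0,T)$. Let $t<s<T$ and let $Y$ be optimal from $(t,y)$. Then
\[
V(s,\E[Y_s])\le V(t,y)\le V\Big(s,y+\int_t^s\mu^0_r\,\dd r\Big)+L(1+y)(s-t).
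\]
The first inequality follows from Lemma \ref{lem:convex}$(iii)$ and Jensen's inequality, and the second from using $(\mu^0,0)$ on $[t,s]$. Both capacities at time $s$ are feasible and lie within $m(s-t)$ of $y$. Together with the bounds on the slopes, this proves continuity.

Now take an optimal control from $(t,d_t)$, and let $M_s=\int_t^s\mu_r\,\dd r$ and $\tau=\inf\{s:M_s>0\}\wedge T$. Then $d_t=\E[Y_\tau]\ge\E[d_\tau]$, so $\tau=t$, $\P$-a.s. Starting from $d_t+\delta$, keep $z$ and skip the first $\delta$ units of investment. The capacity becomes $Y+(\delta-M)^+$, and by dominated convergence
\[
V(t,d_t+\delta)-V(t,d_t)\le H\,\E\int_t^T(\delta-M_s)^+\dd s-h_\mu\E[\delta\wedge M_T]=-h_\mu\delta+o(\delta).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:one}
Let Assumption \ref{ass:main} hold with $N=1$, $U=[0,m]$ and $\dot D>0$, and let $\rho=\infty$. Then $\tilde p=p+\nu$ is an It\^o process with bounded coefficients. Almost surely, $\nu$ is continuous on $[0,T)$, and $p_t\le\pi(t)$ on $(0,T)$, with equality whenever $X_t=0$. Consequently $\nu$ is the Skorokhod regulator
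\[
\nu_t=\sup_{0<s\le t}\big(\tilde p_s-\pi(s)\big)^+,\qquad 0<t<T .
\]
On every open interval of $(0,T)$ that meets $\Tc$, it is with positive probability a nonconstant, continuous, singular function.
\end{theorem}

\begin{proof}
We know that $q\le0$ and $\alpha<1$ a.e. Comparing $\alpha$ with $1$ in \eqref{eq:driver} gives $q\ge-H/\sigma$. Since $\lambda\le\bar\lambda$, the coefficients of $\tilde p$ are bounded.

Apply Proposition \ref{prop:adjoint}$(ii)$ at rational times and use the continuity of $V$. Almost surely, for all $t\in(0,T)$, both $-p_t$ and $-p_{t-}$ are subgradients of $V(t,\cdot)$ at $Y_t$. Therefore
\begin{equation}\label{eq:sub}
X_t=0\ \Longrightarrow\ p_t\ge\pi(t),\qquad\qquad p_{t-}>\pi(t)\ \Longrightarrow\ X_t=0 .
\end{equation}

Fix deterministic $t^*\in\Tc\cap(0,T)$ and $p^*>\pi(t^*)$, and put $\beta=(p^*-\pi(t^*))/3$. We claim that, for some $\varepsilon>0$, the process $(t,p_t)$ almost surely spends zero time in the rectangle $(t^*-\varepsilon,t^*)\times(p^*-\beta,p^*+\beta)$.

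Let $\delta>0$, to be chosen below. By Lemma \ref{lem:one}, there is $\varepsilon>0$ such that $[t^*-\varepsilon,t^*]\subseteq\Tc\cap(0,T)$ and
\[
\frac{V(s,d_s)-V(s,d_s+\delta)}{\delta}<p^*-2\beta\quad\text{for }s\in[t^*-\varepsilon,t^*].
\]
For these $s$, convexity shows that $p_{s-}\ge p^*-2\beta$ implies $X_s<\delta$. Fix $t\in(t^*-\varepsilon,t^*)$ and define
\[
A=\{X_t>0,\ |p_t-p^*|<\beta\},\qquad\tau=\inf\{s\ge t:X_s=0\text{ or }|\tilde p_s-\tilde p_t|=\beta\}\wedge t^* .
\]
On $A$ we have $\tau>t$, and $\nu$ is constant on $[t,\tau)$. Hence $p_{\tau-}$ and all values of $p$ on $[t,\tau)$ exceed $p^*-2\beta>\pi(t^*)\ge h_\mu$. This has three consequences. First, $\mu=m$ a.e.\ on $[t,\tau)$, so the drift of $X$ is at least $\eta$ there. Second, $X_\tau<\delta$. Third, if $\tau=t^*$ then $X_\tau=0$, by \eqref{eq:sub}. Thus $X_\tau$ vanishes unless $|\tilde p_\tau-\tilde p_t|=\beta$, and
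\[
\E[1_AX_t]+\eta\,\E[1_A(\tau-t)]\le\E[1_AX_\tau]\le\frac{\delta}{\beta^2}\,\E\big[1_A|\tilde p_\tau-\tilde p_t|^2\big]\le\frac{L\delta}{\beta^2}\,\E[1_A(\tau-t)] .
\]
The constant $L$ depends only on $T$ and the bounds on the coefficients of $\tilde p$. Choosing $\delta=\eta\beta^2/L$, we get $\P[A]=0$. Since $X>0$ a.e., the claim follows.

By the Lindel\"of property, the union of all these open rectangles is the union of countably many of them. So $(t,p_t)$ almost surely spends zero time in it. If a path had $p_{t-}>\pi(t)$ for some $t\in(0,T)$, it would spend an interval of time in the rectangle attached to $(t,p_{t-})$. Hence, almost surely, $p_t\le p_{t-}\le\pi(t)$ for all $t\in(0,T)$. By \eqref{eq:sub}, both are equalities when $X_t=0$. As $\nu$ is carried by these times and $\nu(\{t\})=p_{t-}-p_t$, it has no atom before $T$.

Finally, $\tilde p_s-\pi(s)\le\nu_s\le\nu_t$ for $s\le t$. If $\nu_t>0$, both are equalities at the last zero of $X$ in $(0,t]$, which proves the formula for $\nu$. The last assertion follows from Theorem \ref{th:main}(ii) and (iii).
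\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Under Assumption \ref{ass:main}, the plan of the ISO can be left to price-taking producers on any network. As soon as renewable capacity is needed to serve the demand, however, spot prices are not enough. Efficient producers keep some volatility at almost all times, so the reserve margin touches zero without staying there. The payments that make stabilization worthwhile are due at exactly those instants, and they remunerate available power rather than delivered energy. A high price cap approximates the optimal cost, but it makes shortages short without making their probability vanish.

Several questions remain open. We have excluded atoms before the horizon only for one node with growing demand, and we do not know the Hausdorff dimension of the set of scarcity times. The independence of the noises is used in Propositions \ref{prop:nondeg}, \ref{prop:adjoint}$(iv)$ and \ref{prop:tilt}, so correlated weather requires another argument. Finally, our proofs rely on the convex value function of the planner. They do not cover the game between strategic producers proposed in \cite{HJV}.

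\appendix

\section{Delay with a random clock}\label{app:delay}

\begin{proof}[Proof of Proposition \ref{prop:delay}]
One construction gives both statements. Let $y\in(0,\infty)^N$ satisfy $G(y,D_{t_0})\ge0$, let $\delta\in[0,1]$, and let $u$ be a control from $(t_0,y+\delta\one)$ with capacity $Y$. Let $A$ be a continuous, adapted, nondecreasing process with $A_{t_0}=0$.

\textbf{The clock.} Denote by $L_D$ the Lipschitz constant of $\dot D$, and define the lag $\ell$ by
\begin{equation}\label{eq:lag}
\eta\ell_s=\delta+A_s+L_D\int_{t_0}^s\ell_r\,\dd r .
\end{equation}
It is continuous, adapted and nondecreasing, and $\ell_T\le L(\delta+A_T)$ by Gronwall's lemma. For $t\in[t_0,T]$, consider the stopping time $\tau(t)=\inf\{s\ge t_0:s+\ell_s\ge t\}\le t$. The map $\tau$ is Lipschitz with $\dot\tau\in[0,1]$. It equals $t_0$ up to $t_1=(t_0+\delta/\eta)\wedge T$, and $t-\tau(t)=\ell_{\tau(t)}$ for $t>t_1$. In particular $\int_{t_0}^T(1-\dot\tau)\dd t\le\ell_T$.

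\textbf{The delayed control.} We work in the filtration $(\Fc_{\tau(t)})$, enlarged with an independent $N$-dimensional Brownian motion $B$, and take a predictable version of $\dot\tau$. By L\'evy's theorem,
\[
W'=\int_{t_0}^\cdot\dot\tau^{-1/2}1_{\{\dot\tau>0\}}\,\dd W_{\tau}+\int_{t_0}^\cdot1_{\{\dot\tau=0\}}\,\dd B
\]
is a Brownian motion, and $\dd W_\tau=\sqrt{\dot\tau}\,\dd W'$. Set
\[
\mu'_t=\dot\tau_t\mu_{\tau(t)}+(1-\dot\tau_t)\mu^0_t\in U,\qquad z'_t=\sqrt{\dot\tau_t}\,z_{\tau(t)} .
\]
The capacity driven by $W'$ and started from $y$ is
\[
Y'_t=Y_{\tau(t)}+O_t,\qquad O_t=\int_{t_0}^t(1-\dot\tau_r)\mu^0_r\,\dd r-\delta\one .
\]
On $[t_0,t_1]$ this is the control $(\mu^0,0)$, so the margin is nonnegative and the running cost is at most $L(1+|y|)$. Let now $t>t_1$. Since $\mu^0\ge\eta\one$, we have $O_t\ge(\eta\ell_{\tau(t)}-\delta)\one\ge0$. Hence $z'\le Y'$, and $(\mu',z')$ is a weak control. Moreover $|O_t|\le L\ell_T$. Write
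\[
D_t-D_{\tau(t)}=\int_{t_0}^t\Big((1-\dot\tau_r)\dot D_r+\dot\tau_r\big(\dot D_r-\dot D_{\tau(r)}\big)\Big)\dd r .
\]
Using $\mu^0-\dot D\ge\eta\one$, the change of variables $s=\tau(r)$, and \eqref{eq:lag}, we obtain
\begin{equation}\label{eq:offset}
O_t-(D_t-D_{\tau(t)})\ge\Big(\eta\ell_{\tau(t)}-\delta-L_D\int_{t_0}^{\tau(t)}\ell_s\,\dd s\Big)\one=A_{\tau(t)}\one .
\end{equation}

\textbf{The cost.} At a time $t>t_1$ we may use the dispatch of time $\tau(t)$, with the renewable output raised by $O_t$. By \eqref{eq:offset} this sheds no additional load, so
\[
C_\rho(Y'_t,D_t)\le C_\rho(Y_{\tau(t)},D_{\tau(t)})+L\ell_T .
\]
The Lipschitz property of $\mathsf h^i$ and the inequality $1-\sqrt{\dot\tau}\le1-\dot\tau$ give
\[
k(u'_t,Y'_t)\le\dot\tau_t\,k(u_{\tau(t)},Y_{\tau(t)})+L\ell_T+L(1-\dot\tau_t)(1+|Y_{\tau(t)}|).
\]
We integrate and substitute $t=s+\ell_s$. All costs are nonnegative, so the cost $J'_\rho$ of the delayed control satisfies
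\begin{equation}\label{eq:delaycost}
J'_\rho\le J_\rho(t_0,y+\delta\one;u)+\E\int_{t_0}^TC_\rho(Y_s,D_s)\,\dd\ell_s+L\,\E\Big[\ell_T\big(1+\sup_s|Y_s|\big)\Big].
\end{equation}

For $(i)$, take $A=0$ and $u$ optimal. Then $\ell$ is deterministic, with $\ell_T\le L\delta$ and $\dot\ell\le L\delta$. The middle term in \eqref{eq:delaycost} is at most $L\delta\,V_\rho(t_0,y+\delta\one)\le L\delta(1+|y|)$, and Lemma \ref{lem:convex}$(ii)$ gives the result.

For $(ii)$, take $(t_0,y)=(0,y_0)$, $\delta=0$, $\rho=\bar\lambda$ and $A_s=\sup_{r\le s}G(Y_r,D_r)^-$. By \eqref{eq:offset},
\[
G(Y'_t,D_t)\ge G(Y_{\tau(t)},D_{\tau(t)})+A_{\tau(t)}\ge0 .
\]
Hence $J'_{\bar\lambda}=J'_\infty\ge V_\infty$, by Proposition \ref{prop:static} and Lemma \ref{lem:convex}$(ii)$. Since $C_{\bar\lambda}(Y_s,D_s)\le L(1+|Y_s|)$, the Cauchy--Schwarz inequality bounds the last two terms of \eqref{eq:delaycost} by $L\|A_T\|_{L^2}$.
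\end{proof}

\end{document}
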